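# Pairwise record linkage is optimal up to a constant factor

Claude

*Autonomous unpublished manuscript*

**Abstract.** The probabilistic method of record linkage is optimal among rules that decide each pair from its own two records. Practical linkages also use all the other records, for example to resolve conflicts, and models for the number of neighbours do not cover this step. We determine how much the other records can add, up to an absolute constant. Let $r$ be the match probability of a pair given its two records, and let $q$ be its match probability given both complete files. We prove that
$$E\left[(\sqrt q-\sqrt r)^2\right]\le C\,E[r^2]$$
for every population size and every joint distribution of matched records, and that this order is attained. Consequently, with a budget of one or more links per record, no procedure exceeds the recall of the Fellegi–Sunter rule by more than a constant factor. Moreover, the elementary bound obtained by selecting a random neighbour gives the exact order of the best possible success probability, however small that probability is.

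## 1 Introduction

The optimality theorem of Fellegi and Sunter (1969) is about a single pair of records. Yet when two registers cover the same population, every other record carries information about that pair, because each individual appears once in each register. Practitioners exploit this through assignment algorithms (Jaro, 1989) or posterior distributions over matchings (Sadinle, 2017). The exact match probability of a pair then becomes a ratio of permanents that involves all the data.

Dasylva, Goussanou, Ajavon and Abousaleh (2019) describe a linkage through the *neighbours* of each record, i.e. the records of the other file that a pairwise rule retains. They call a problem *proper* when, among other conditions, the matched record is a neighbour with probability at least $\delta$, while the expected number of unmatched neighbours is at most $\Lambda$. A random neighbour is then the matched record with probability at least $\delta/(1+\Lambda)$. They regard the remaining problems as unsuitable for record linkage. However, their framework leaves out conflict resolution, as does its extension by Dasylva, Goussanou and Nambeu (2024). It is thus natural to ask whether neighbourhoods really measure what can be linked, or whether a procedure that reads both files can do much better.

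The other records certainly matter. In a model with independent edges, almost all the matches can be recovered even though each record has, on average, one unmatched neighbour that looks as good as its match (Ding, Wu, Xu and Yang, 2021). For points on a line, the posterior has long-range dependence (Fan, Wee and Yang, 2026).

Previous studies mostly locate asymptotic thresholds. Cullina, Mittal and Kiyavash (2018) consider the recovery of the whole matching. Dai, Cullina and Kiyavash (2023) compare pairwise and global procedures for Gaussian records. Yarandi and Ganassali (2026) and Wee, Yang, Fan and Mao (2026) find when the recoverable fraction tends to zero for high-dimensional Gaussian records. A related comparison, between separable and permutation-invariant rules, arises in compound decision theory (Greenshtein and Ritov, 2009; Han and Niles-Weed, 2024). The bounds in those two papers deteriorate when the component distributions are nearly mutually singular, which is the usual situation with linkage variables.

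To our knowledge, no previous result determines the optimal success probability within a constant factor for arbitrary records. We obtain such a result from a sharp inequality between the two match probabilities. It requires no model for the variables or their errors, and no passage to a limit.

Section 2 sets out the notation. Section 3 states the inequality and its consequences for linkage errors. Section 4 applies it to the success probability. Section 5 gives examples, and Section 6 concludes. The proofs are collected in the supplementary material.

## 2 Notation and assumptions

*Registers*: There are $N\ge2$ individuals. Individual $i$ has record $v_i$ in register A and record $v'_{\pi(i)}$ in register B. The pairs $(v_i,v'_{\pi(i)})$ are independent, with an arbitrary common distribution $P$ on a finite set. The permutation $\pi$ is uniform and independent of these pairs. The distribution $P$ is known and may depend on $N$. Its marginals are $P_A$ and $P_B$. For a pair $(i,j)$, let $M=\{j=\pi(i)\}$. The letter $C$ denotes an absolute constant whose value may change between occurrences.

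*Match probabilities*: With $L(v,v')=P(v,v')/(P_A(v)P_B(v'))$, define
$$r_{ij}=P(M\mid v_i,v'_j)=\frac{L(v_i,v_j')}{L(v_i,v_j')+N-1},\qquad q_{ij}=P(M\mid v_1,\dots,v_N,v_1',\dots,v_N').$$
The average pairwise match probability of a matched pair is
$$\theta=E[r_{ij}\mid M]=N\,E[r_{ij}^2].\tag{1}$$

*Procedures*: A procedure produces link indicators $\ell_{ij}\in\{0,1\}$ from the two files, possibly with independent randomization. Its recall and its mean number of links per record are
$$\bar p=\frac1N E\sum_i\ell_{i\pi(i)},\qquad \bar n=\frac1N E\sum_{i,j}\ell_{ij}.$$
It is *pairwise* if it links $(i,j)$ with a probability that depends only on $(v_i,v_j')$. Let $\rho(k)$ be the largest recall of a pairwise procedure with $\bar n\le k$. By the Neyman–Pearson lemma, it is attained by the Fellegi–Sunter rule, which thresholds $L$ and randomizes at the threshold.

*Neighbourhoods*: A system of neighbourhoods assigns to each value $v$ a set $\mathcal B(v)$ of values in register B. We do not require it to contain $v$. Let
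$$p(v)=P\big(v'_{\pi(i)}\in\mathcal B(v)\mid v_i=v\big),\qquad \lambda(v)=(N-1)P_B(\mathcal B(v)).$$
These are the expected numbers of matched and unmatched neighbours.

## 3 Match probabilities and linkage errors

**Theorem 1.** *There is an absolute constant $C_0$ such that, for every $N$ and $P$,*
$$E\left[\big(\sqrt{q_{ij}}-\sqrt{r_{ij}}\big)^2\right]\le C_0\,E\left[r_{ij}^2\right].\tag{2}$$
*Equivalently, $E\sum_j(\sqrt{q_{ij}}-\sqrt{r_{ij}})^2\le C_0\theta$ for each record $i$.*

Thus the squared Hellinger distance between the two sets of match probabilities is controlled by a quantity that involves one pair only. The inequality extends to records in any standard Borel space. Indeed, it holds along refining finite partitions, and both match probabilities converge as bounded martingales.

Analysts often measure the quality of a linkage by adding up the pairwise match probabilities of the retained links. Accordingly, define the *nominal recall* $\hat p=N^{-1}E\sum_{i,j}\ell_{ij}r_{ij}$. It equals the recall for pairwise procedures, but generally not after conflict resolution.

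**Corollary 1.** *Every procedure satisfies*
$$\left|\sqrt{\bar p}-\sqrt{\hat p}\right|\le\sqrt{C_0\theta}\qquad\text{and}\qquad \sqrt{\bar p}\le\sqrt{\rho(\bar n)}+\sqrt{C_0\theta}.\tag{3}$$
*If $k\ge1$ and $\bar n\le k$, then $\bar p\le(1+\sqrt{C_0})^2\rho(k)$.*

The last statement needs the exact order in (2). When a single link is made per record, the recall may itself be of order $\theta$. Even a logarithmic loss in (2) would then give an unbounded factor.

## 4 Success probability

Let $\tau(k)$ be the largest probability, over all procedures that read both files, that a list of at most $k$ candidates for a given record contains its match. For comparison, define
$$\sigma(k)=\max_{\mathcal B}E\left[\frac{k\,p(v_i)}{k+\lambda(v_i)}\right].$$
When $k=1$, this is the bound $\delta/(1+\Lambda)$ of Dasylva et al. (2019), applied record by record with the best neighbourhoods.

**Theorem 2.** *For every $N$, every $P$ and every integer $k\ge1$,*
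$$\sigma(k)\le\tau(k)\le2\big(1+\sqrt{C_0}\big)^2\sigma(k).\tag{4}$$
*The maximum in $\sigma(k)$ is attained by sets of the form $\mathcal B(v)=\{v':L(v,v')>c(v)\}$.*

Hence the distribution of $(p,\lambda)$, which is the parameter of the neighbour model, also governs the procedures that this model excludes.

In particular, $\tau(1)$ stays away from zero along a sequence of problems exactly when, for some neighbourhoods and fixed $\delta,\Lambda>0$, the conditions $p\ge\delta$ and $\lambda\le\Lambda$ hold for a nonvanishing fraction of the population. For the necessity, note that $\sigma(1)\ge2c$ forces $p/(1+\lambda)\ge c$ with probability at least $c$. When these conditions fail, Theorem 2 gives the exact rate at which the success probability vanishes.

## 5 Examples

*Binary variables*: In the first simulation scenario of Dasylva et al. (2019), a record consists of $K$ independent fair bits, each flipped independently with probability $\varepsilon<1/2$ in the other register. The best neighbourhoods are Hamming balls. Therefore $\tau(1)$ is within an absolute factor of
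$$\max_{0\le h\le K}\frac{P(\mathrm{Binomial}(K,\varepsilon)\le h)}{1+(N-1)P(\mathrm{Binomial}(K,1/2)\le h)},$$
simultaneously for all $N$, $K$ and $\varepsilon$.

*An error-free key*: Suppose that both registers report the same key, uniform over $J$ values, and let $N\to\infty$ with $(N-1)/J\to\lambda$. The number $n$ of records that agree with a given record tends to $1+\mathrm{Poisson}(\lambda)$. An agreeing pair has $q=1/n$ and $r=\theta\to1/(1+\lambda)$. So $E\sum_j(\sqrt{q_{ij}}-\sqrt{r_{ij}})^2$ tends to
$$E\Big[\big(1-\sqrt{n/(1+\lambda)}\big)^2\Big]\sim\theta/4\qquad(\lambda\to\infty).$$
Thus the order of (2) cannot be improved.

Next link the agreeing pairs only when $n\le1+\lambda$. Then $\bar p-\rho(\bar n)$ tends to $E[(1-n/(1+\lambda))_+]\sim\sqrt{\theta/(2\pi)}$, so the order $\sqrt\theta$ in (3) cannot be improved either.

*A partly missing identifier*: Suppose that an individual has blank records with probability $1-\varepsilon$. Otherwise both records carry an error-free key, uniform over $\lceil\varepsilon N/2\rceil$ values. In that case register B also has an identifier, uniform over $N^3$ values, which register A reports with probability $1/2$.

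As $N\to\infty$, the best procedure that sees one record of A and all of B succeeds with probability $\varepsilon(3-e^{-2})/4$. Removing the identified pairs first raises this to $\varepsilon(2-e^{-1})/2$. The ratio exceeds $1.13$ for every $\varepsilon$. Conflict resolution can therefore gain a constant factor even when the success probability is arbitrarily small.

## 6 Conclusion

For two registers of the same population, pairwise match probabilities determine the order of the best achievable linkage, whatever the dependence among the variables and their errors. The constant from our proof is far too large for numerical use, and the second example only shows that $C_0\ge1/4$. Finding the best constant is a natural next step. It would also be useful to treat duplicate records, and a register B that is fixed instead of sampled. Finally, we have taken $P$ as known. The upper bounds apply equally to procedures that must estimate it, but the cost of that estimation is a separate question.

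## SUPPLEMENTARY MATERIAL

**Proof of Theorem 1**: Section 7.

**Proof of Corollary 1**: Section 8.

**Proof of Theorem 2**: Section 9.

## 7 Proof of Theorem 1

Removing an unmatched pair from the files leaves two records without their partners. We must show that this is hard to detect. Lemma 2 shows that a few decoy records conceal them, and Lemma 3 shows that revealing the decoys changes little. Together they give Lemma 4, which bounds the population size at which the two records become hard to detect without decoys. Lemmas 5 and 6 turn this into the sharp Hellinger bound.

*Values*: Let $\mathcal X$ and $\mathcal Y$ be disjoint copies of the supports of $P_A$ and $P_B$. We write $x\in\mathcal X$ and $y\in\mathcal Y$, while $v$ ranges over both sets. Define
$$\gamma(x,y)=\gamma(y,x)=NP(x,y),\qquad m(v)=\sum_u\gamma(v,u),$$
$$g_v(u)=\frac{\gamma(v,u)}{m(v)},\qquad w(v,u)=\frac{\gamma(v,u)}{m(v)m(u)},\qquad d=\sum_{x,y}\gamma(x,y)\min(1,w(x,y)).$$
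Here $g_v$ is the law of the partner of a record with value $v$. The measure $m$ is reversible for the Markov chain with transitions $g$. Since $w=L/N$, we have $r\ge\min(1,w)/2$, and so
$$d\le2N\theta.\tag{5}$$
We often use the elementary bound
$$\int_0^1\min(1,a/t)^2\,dt\le2\min(1,a),\qquad a\ge0.\tag{6}$$

*Pools*: A pool is a finite multiset of values. Pools are added by adding multiplicities, and $*$ denotes the corresponding convolution. Measures on values or on pairs are viewed as measures on pools, and $\delta_v$ is the point mass at $v$.

Let $\|\cdot\|$ be the $\ell^1$ norm and $H^2(\alpha,\beta)=\sum(\sqrt\alpha-\sqrt\beta)^2$. Convolution with a probability law does not increase $\|\alpha\|$, $\|\alpha_+\|$ or $H^2$.

Given an intensity $\Gamma$ on a finite set of *items* (pairs or single values), draw an independent Poisson number of copies of each item. Let $\mu[\Gamma]$ be the law of the resulting pool, so that $\mu[\Gamma+\Gamma']=\mu[\Gamma]*\mu[\Gamma']$. For all $x$ and $y$, including those with $\gamma(x,y)=0$, set
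$$\mu_t=\mu[t\gamma],\qquad\mu_t^{xy}=\mu_t*g_x*g_y,\qquad b_t(x,y)=\|\mu_t^{xy}-\mu_t\|.$$
The distance $b_t$ is nonincreasing in $t$.

**Lemma 1.** *Let $\mu=\mu[\Gamma]$, and let $\nu=\phi\Gamma$ be a nonnegative measure on items with mass $|\nu|\le1$. Then*
$$\big\|\mu*\nu-|\nu|\mu\big\|\le3\Big(\sum\nu\min(1,\phi)\Big)^{1/2},\tag{7}$$
$$\big\|(\mu*\nu-2\mu)_+\big\|\le4\sum\nu\min(1,\phi)^2.\tag{8}$$

Proof: First suppose that $\phi\le1$. Let $T$ be the pool and $\Sigma$ the sum of $\phi$ over the drawn items. The Mecke formula (Last and Penrose, 2017), which here is the identity $E[Zf(Z)]=E[Z]\,E[f(Z+1)]$ for a Poisson variable $Z$, gives
$$(\mu*\nu)(\cdot)=E[\Sigma\,I(T\in\cdot)].$$
The $j$-th cumulant of $\Sigma$ is $\sum\nu\phi^{j-1}$. So the left side of (7) is at most $E|\Sigma-E\Sigma|\le(\sum\nu\phi)^{1/2}$. The left side of (8) is at most
$$E(\Sigma-2)_+\le E(\Sigma-E\Sigma)^4=3\Big(\sum\nu\phi\Big)^2+\sum\nu\phi^3\le4\sum\nu\phi^2.$$
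In general, the part of $\nu$ on $\{\phi>1\}$ adds at most $2\nu(\phi>1)\le2\nu(\phi>1)^{1/2}$ to (7), and at most $\nu(\phi>1)$ to (8). Q.E.D.

*Decoys*: Let $E_v$ denote expectation over two steps $v\to v_1\to v_2$ of the chain $g$. Put
$$\bar w=\max\big(w(v,v_1),w(v_1,v_2)\big),\qquad\omega_t(v)=E_v\min(1,\bar w/t),\qquad\omega=\omega_1.$$
Note that $\omega>0$. By the stationarity of $m$, Jensen's inequality and (6),
$$\sum_vm(v)\omega(v)\le4d,\qquad\int_0^1\sum_vm(v)\omega_t(v)^2\,dt\le8d.\tag{9}$$

Let $\kappa=1152^2$ and $s_t(v)=\min(t,\kappa\,\omega(v))$ for $0<t\le1$. Give each value $v$ a *marked* copy $v^*$, and define the intensity
$$\Gamma_t(x,y)=t\gamma(x,y),\qquad\Gamma_t(x^*,y)=s_t(x)\gamma(x,y),\qquad\Gamma_t(x,y^*)=s_t(y)\gamma(x,y),$$
$$\Gamma_t(v^*)=s_t(v)m(v).$$
The single items $v^*$ are the decoys. Let $S_t$ be the pool of all the pairs, $D_t$ the pool of the decoys, and $T_t=S_t+D_t$. Denote the laws of $S_t$ and $T_t$ by $\mu_t^\circ$ and $\mu_t^\bullet$.

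Only about half of the marked records are decoys. The marks therefore keep the entropy of the decoys small without identifying them.

**Lemma 2.** *Let $f_t(v)=\|\mu_t^\bullet*g_v-\mu_t^\bullet\|$ and $G_t(v)=(f_t(v)-1/12)_+$. Then*
$$\int_0^1\sum_vm(v)G_t(v)^4\,dt\le Cd.$$

Proof: Fix $t$, and write $\mu$, $f$ and $G$ for $\mu_t^\bullet$, $f_t$ and $G_t$. For a value $v$ and a set $W$ of values, let $I_W=I(v_2\in W)$ and
$$\Delta(W)=\big\|E_v[I_W(\mu*\delta_{v_1}-\mu)]\big\|.$$
Then $f(v)\le\Delta(W)+\Delta(W^c)$. We bound $\Delta(W)$ in two ways.

For the first bound, compare successively the four measures
$$E_v[I_W\,\mu*\delta_{v_1}],\quad E_v[I_W\,\mu*\delta_{v_1}*\delta_{v_2}*g_{v_2}],\quad E_v[I_W\,\mu*\delta_{v_1}*\delta_{v_2}],\quad E_v[I_W]\,\mu.$$

- Given $v_1$, the pair made of $v_2$ and its partner has density $I_Ww(v_1,v_2)/t$ with respect to $\Gamma_t$. By (7) and Jensen's inequality, the first difference has norm at most $3\sqrt{\omega_t(v)}$.
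- The second difference has norm at most $E_v[I_Wf(v_2)]$.
- The pair $(v_1,v_2)$ has density $I_Ww(v,v_1)/t$. By (7), the third difference has norm at most $3\sqrt{\omega_t(v)}$.

Hence
$$\Delta(W)\le E_v[I_Wf(v_2)]+6\sqrt{\omega_t(v)}.\tag{10}$$

For the second bound, use the single intermediate measure $E_v[I_W\,\mu*\delta_{v_1}*\delta_{v_2^*}]$. Given $v_1$, the decoy $v_2^*$ has density $I_Ww(v_1,v_2)/s_t(v_2)$. The pair $(v_1,v_2^*)$ has density $I_Ww(v,v_1)/s_t(v_2)$. Two applications of (7) give
$$\Delta(W)\le6\Big(E_v\big[I_W\min(1,\bar w/s_t(v_2))\big]\Big)^{1/2}.\tag{11}$$

Now take $W_v=\{u:\omega(u)\ge\omega(v)\}$, on which $s_t(v_2)\ge s_t(v)$. If $s_t(v)=t$, the right side of (11) is at most $6\sqrt{\omega_t(v)}$. Otherwise $s_t(v)=\kappa\omega(v)<1$, so that $\min(1,\bar w/s_t(v))\le\min(1,\bar w)/(\kappa\omega(v))$. The right side is then at most $6/\sqrt\kappa=1/192$. Applying (10) to $W_v^c$, we obtain in both cases
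$$f(v)\le E_v[I(v_2\notin W_v)f(v_2)]+12\sqrt{\omega_t(v)}+\frac1{192}.\tag{12}$$

Let $\alpha(v)=E_v[I(v_2\in W_v)]$. When $\alpha(v)\ge1/16$, we subtract $1/12$ from (12) and use $\alpha(v)/12\ge1/192$. When $\alpha(v)<1/16$, we use (10) with $W$ equal to all values. Together these give
$$G(v)\le E_v[I(v_2\notin W_v)G(v_2)]+I\big(\alpha(v)<\tfrac1{16}\big)E_v[I(v_2\in W_v)G(v_2)]+12\sqrt{\omega_t(v)}.$$

Multiply by $m(v)G(v)^3$ and sum over $v$. In the first term use $a^3b\le\frac34a^4+\frac14b^4$. The two-step chain is reversible, and $v_2\notin W_v$ implies $v\in W_{v_2}$. So this term contributes at most
$$\sum_vm(v)G(v)^4\Big(\tfrac34(1-\alpha(v))+\tfrac14\alpha(v)\Big)\le\tfrac34\sum mG^4.$$
In the second term use $a^3b\le\frac32a^4+\frac1{32}b^4$. By stationarity, it contributes at most $(\frac3{32}+\frac1{32})\sum mG^4$. Therefore
$$\tfrac18\sum mG^4\le12\sum mG^3\sqrt{\omega_t}.$$
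Hölder's inequality gives $\sum mG^4\le96^4\sum m\,\omega_t^2$, and (9) completes the proof. Q.E.D.

Let $\Pi_t(\cdot\mid T)$ be the law of $D_t$ given $T_t=T$. For $\gamma(x,y)>0$, define the mean Kullback–Leibler divergence
$$J_t(x,y)=E\Big[\mathrm{KL}\big(\Pi_t(\cdot\mid T_t)\,\big\|\,\Pi_t(\cdot\mid T_t+x+y)\big)\Big].$$
The next lemma uses the entropy-increment idea behind the pinning lemma of Montanari (2008).

**Lemma 3.** $\displaystyle\int_0^1\sum_{x,y}\gamma(x,y)J_t(x,y)\,dt\le Cd$.

Proof: Let $h(t)$ be the conditional entropy of $D_t$ given $T_t$. Since $D_t$ is a sub-multiset of the marked records, $h(t)$ is at most $\log2$ times their expected number. By (9),
$$0\le h(t)\le2\log2\sum_vm(v)s_t(v)\le Cd.$$

The intensity $\Gamma_t$ is continuous and nondecreasing in $t$, so the items may be generated by a Poisson process in time. For $u>t$, let $Z$ list the items that arrive during $(t,u]$. It is independent of $(D_t,T_t)$. Thus the conditional entropy of $D_u$ given $(T_u,Z)$ is $h(t)$, and
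$$h(u)-h(t)=E\Big[\mathrm{KL}\big(P(D_u\in\cdot\mid T_u,Z)\,\big\|\,\Pi_u(\cdot\mid T_u)\big)\Big]\ge0.$$

In this expectation, keep only the events on which $Z$ consists of one unmarked pair $(x,y)$. Such an event has probability $(u-t)\gamma(x,y)(1+o(1))$ as $u\downarrow t$. On it, the divergence is between $\Pi_t(\cdot\mid T_t)$ and $\Pi_u(\cdot\mid T_t+x+y)$. The latter law has finite support and is continuous in $u$.

By Fatou's lemma, $h'(t)\ge\sum\gamma J_t$ wherever $h$ is differentiable. Since $h$ is nondecreasing, $\int_0^1h'\le h(1)$. Q.E.D.

Let $t_*(x,y)$ be the length of the interval $\{t\in(0,1]:b_t(x,y)>1/3\}$. It is positive because $b_t\to2$ as $t\to0$. Moreover $b_t\le1/3$ whenever $t_*<t\le1$.

**Lemma 4.** $\displaystyle\sum_{x,y}\gamma(x,y)\,t_*(x,y)\le Cd$.

Proof: Fix $t$ and a pair with $\gamma(x,y)>0$. Let $g_v^*$ be the measure on marked values given by $g_v^*(u^*)=g_v(u)s_t(u)/t$, and let $\beta_t(v)\le1$ be its mass.

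Let $\mu$ be either $\mu_t^\circ$ or $\mu_t^\bullet$. Its generating function is $\exp\sum_a\Gamma_t(a)(z^a-1)$, where $a$ runs over the relevant items. Differentiate in $z_x$ and $z_y$, and compare coefficients. Since all decoys are marked, in both cases
$$\frac{(T_x+1)(T_y+1)\,\mu(T+x+y)}{t^2m(x)m(y)}=\frac{w(x,y)}t\mu(T)+\big(\mu*(g_x+g_x^*)*(g_y+g_y^*)\big)(T),\tag{13}$$
where $T_x$ and $T_y$ are multiplicities in $T$. The right side is $\mu*g_x*g_y$ plus a nonnegative measure of mass
$$\xi=w(x,y)/t+\beta_t(x)+\beta_t(y)+\beta_t(x)\beta_t(y).$$

On the support of $\mu$, let $V^\circ(T)$ or $V^\bullet(T)$ denote the quantity (13) divided by $\mu(T)$. The distance between two probability laws is twice the mass of the positive part of their difference. Hence
$$\|\mu_t^\circ*g_x*g_y-\mu_t^\circ\|\le2E\big(1-V^\circ(S_t)\big)_++2\xi,\tag{14}$$
$$2E\big(1-V^\bullet(T_t)\big)_+\le\|\mu_t^\bullet*g_x*g_y-\mu_t^\bullet\|\le f_t(x)+f_t(y).\tag{15}$$

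Bayes' rule gives $\Pi_t(D\mid T)=P(D_t=D)\mu_t^\circ(T-D)/\mu_t^\bullet(T)$. The unmarked values $x$ and $y$ have the same multiplicities in $S_t$ and $T_t$. Therefore
$$R:=\frac{\Pi_t(D_t\mid T_t+x+y)}{\Pi_t(D_t\mid T_t)}=\frac{V^\circ(S_t)}{V^\bullet(T_t)}.$$
By the inequalities of Pinsker and Jensen, $E(1-R)_+\le\sqrt{J_t(x,y)/2}$. We also have $(1-V^\circ)_+\le(1-R)_++(1-V^\bullet)_+$.

Erasing the marks of $S_t$ gives a Poisson pool of pairs with intensity at most $3t\gamma$. Adding independent pairs turns its law into $\mu_{3t}$. So the left side of (14) is at least $b_{3t}(x,y)$. Combining these facts with (15),
$$b_{3t}(x,y)\le\sqrt{2J_t(x,y)}+G_t(x)+G_t(y)+\tfrac16+2\xi.$$

Consequently, if $b_{3t}(x,y)>1/3$, one of the quantities
$$J_t(x,y),\quad G_t(x)^4,\quad G_t(y)^4,\quad\min(1,w(x,y)/t)^2,\quad\beta_t(x)^2,\quad\beta_t(y)^2$$
exceeds a positive absolute constant. Each of them has integral at most $Cd$ against $\gamma(x,y)\,dt$. For the first four, this follows from Lemma 3, Lemma 2 and (6). For the last two, Jensen's inequality, (6) and (9) give
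$$\int_0^1\sum_vm(v)\beta_t(v)^2dt\le\sum_um(u)\int_0^1\min(1,\kappa\omega(u)/t)^2dt\le8\kappa d.$$
Markov's inequality now yields $\int_0^1\sum\gamma\,I(b_{3t}>1/3)\,dt\le Cd$. This integral is at least $\frac13\sum\gamma\,t_*$. Q.E.D.

Define $\eta_t(x,y)=\|(\mu_t^{xy}-16\mu_t)_+\|$, which is also nonincreasing in $t$.

**Lemma 5.** $\displaystyle\sum_{x,y}\gamma(x,y)\int_0^1\eta_t(x,y)\,dt\le Cd$.

Proof: Fix $(x,y)$, and draw $x'\sim g_y$ and $y'\sim g_x$ independently. Convolution is commutative, so
$$(g_{x'}*g_{y'})*(g_x*g_y)=(g_{x'}*g_y)*(g_x*g_{y'}).$$
The triangle inequality then gives
$$b_u(x',y')\le b_u(x,y)+b_u(x',y)+b_u(x,y').$$
Let $\bar t$ be the largest of $t_*(x,y)$, $t_*(x',y)$ and $t_*(x,y')$. Then $b_u(x',y')\le1$ for $\bar t<u\le1$.

Fix $t\le1$ and put $k=\lfloor t/(2\bar t)\rfloor$. We claim that
$$\big\|(\mu_t-4\mu_t^{x'y'})_+\big\|\le e^{-k/8}.\tag{16}$$
This is trivial if $k=0$. Otherwise let $u=t/k$, so that $\bar t<u\le1$. The function $a=\min(1,\mu_u^{x'y'}/\mu_u)$ has mean at least $1/2$ under $\mu_u$. Take independent pools $U_1,\dots,U_k$ with law $\mu_u$, and let $\bar a$ be the average of the $a(U_j)$. By symmetry,
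$$\mu_t^{x'y'}=\mu_u^{x'y'}*\mu_u^{*(k-1)}\ge E\big[\bar a\,I(U_1+\dots+U_k\in\cdot)\big].$$
So the left side of (16) is at most $P(\bar a<1/4)$, and Hoeffding's inequality proves the claim.

Convolve (16) with $\delta_{x'}*\delta_{y'}$ and average over $(x',y')$. This gives
$$\big\|(\mu_t^{xy}-4\mu_t*\nu_x*\nu_y)_+\big\|\le E\,e^{-k/8},\qquad\text{where }\nu_v=\sum_{v_1}g_v(v_1)\,\delta_{v_1}*g_{v_1}.$$
The law $\nu_v$ on pairs has density $w(v,v_1)/t$ with respect to $t\gamma$. Let $\psi_t(v)=E_v\min(1,w(v,v_1)/t)^2$. By (8), $\|(\mu_t*\nu_v-2\mu_t)_+\|\le4\psi_t(v)$. Using this for $v=x$ and then for $v=y$,
$$\eta_t(x,y)\le E\,e^{-k/8}+16\psi_t(x)+32\psi_t(y).$$

By (6), the last two terms contribute at most $Cd$ in total. The integral of the first term over $t$ is at most $18E\,\bar t$. Under the measure $\gamma(x,y)g_y(x')g_x(y')$, each of the pairs $(x,y)$, $(x',y)$ and $(x,y')$ has marginal $\gamma$. Thus $\sum\gamma\,E\,\bar t\le3\sum\gamma\,t_*$, and Lemma 4 completes the proof. Q.E.D.

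The last lemma adapts the symmetrization argument that bounds the Fisher information of a sum (Stam, 1959; Blachman, 1965).

**Lemma 6.** *For all $x$ and $y$,* $\displaystyle H^2(\mu_1,\mu_1^{xy})\le C\int_0^1\eta_t(x,y)\,dt$.

Proof: On the support of $\mu_t$, let $a_t=\min(16,\mu_t^{xy}/\mu_t)-(1-\eta_t)$. It has mean zero under $\mu_t$, and $|a_t|\le16$. Moreover
$$\mu_t^{xy}-\mu_t=a_t\mu_t+\epsilon_t,\qquad\|\epsilon_t\|\le2\eta_t,\tag{17}$$
where $\epsilon_t=(\mu_t^{xy}-16\mu_t)_+-\eta_t\mu_t$. Let $\chi(t)=\sum a_t^2\mu_t$.

For independent pools $U$ and $U'$ with law $\mu_t$, we have $(a_t\mu_t)*\mu_t=\bar a\mu_{2t}$, where
$$\bar a=E\left[\tfrac12\big(a_t(U)+a_t(U')\big)\,\middle|\,U+U'\right].$$
Thus $|\bar a|\le16$ and $\sum\bar a^2\mu_{2t}\le\chi(t)/2$. Convolving (17) with $\mu_t$, and comparing with (17) at $2t$, gives
$$\sum|a_{2t}-\bar a|\,\mu_{2t}\le2\eta_t+2\eta_{2t}\le4\eta_t.$$
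It follows that $\chi(2t)\le\chi(t)/2+128\eta_t$. Since $\chi$ is bounded and $\eta_t$ is nonincreasing,
$$\chi(1)\le128\sum_{j\ge1}2^{1-j}\eta_{2^{-j}}\le512\int_0^1\eta_t\,dt.$$
Finally, compare both laws with $\min(\mu_1^{xy},16\mu_1)$ and use $(\sqrt z-1)^2\le(z-1)^2$. This gives
$$H^2(\mu_1,\mu_1^{xy})\le2\eta_1+2\big(\chi(1)+\eta_1^2\big).$$
The result follows because $\eta_1^2\le\eta_1\le\int_0^1\eta_t\,dt$. Q.E.D.

*End of the proof*: By Lemma 5, Lemma 6 and (5),
$$\sum_{x,y}P(x,y)H^2(\mu_1,\mu_1^{xy})\le C\theta.\tag{18}$$

We now return to a fixed population size. For $n\ge1$, let $h_n=H^2(P^{*n},P^{*(n-1)}*g_x*g_y)$, which is nonincreasing in $n$. Let $e_n$ be the $\mathrm{Poisson}(N)$ probabilities. Separating the pools by their size, and using $e_n\ge e_{n-1}$ for $n\le N$,
$$H^2(\mu_1,\mu_1^{xy})\ge\sum_{n\ge1}\sqrt{e_ne_{n-1}}\,h_n\ge h_{N-1}\,P(\mathrm{Poisson}(N)\le N-2).$$
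The last probability is positive for every $N\ge2$ and tends to $1/2$, so it is bounded below. By (18), $\sum P(x,y)h_{N-1}(x,y)\le C\theta$.

Condition on $v_i=x$ and $v'_j=y$, and write $r$ for $r_{ij}$. The pool of the other records has law $Q_M=P^{*(N-1)}$ if the pair is matched. Otherwise it has law $Q_U=P^{*(N-2)}*g_x*g_y$. In both cases, the order of these records within each file is uniform given the pool. So $q_{ij}=rQ_M/\bar Q$, evaluated at this pool, where $\bar Q=rQ_M+(1-r)Q_U$. By the convexity of $H^2$,
$$E\left[(\sqrt{q_{ij}}-\sqrt r)^2\,\middle|\,x,y\right]=rH^2(Q_M,\bar Q)\le r\,h_{N-1}(x,y).$$
Since $r\,P(v_i=x,v_j'=y)=P(x,y)/N$, taking expectations and using (1) gives
$$E\left[(\sqrt{q_{ij}}-\sqrt{r_{ij}})^2\right]\le C\theta/N=C\,E[r_{ij}^2].$$
Q.E.D.

## 8 Proof of Corollary 1

Conditioning on the two files gives $\bar p=N^{-1}E\sum\ell_{ij}q_{ij}$. Thus $\sqrt{\bar p}$ and $\sqrt{\hat p}$ are the values of the seminorm $z\mapsto(N^{-1}E\sum\ell_{ij}z_{ij}^2)^{1/2}$ at $\sqrt q$ and $\sqrt r$. The triangle inequality and Theorem 1 give the first part of (3).

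Consider the pairwise procedure that links the values $(v,v')$ with probability
$$N^{-2}\sum_{i,j}E[\ell_{ij}\mid v_i=v,v_j'=v'].$$
It makes $\bar n$ links per record on average, and its recall is $\hat p$. Hence $\hat p\le\rho(\bar n)$, which gives the second part of (3).

Finally, linking each pair with probability $r_{ij}$ makes one link per record on average and has recall $\theta$. So $\theta\le\rho(1)\le\rho(k)$, and the last statement follows. Q.E.D.

## 9 Proof of Theorem 2

For the lower bound we follow Dasylva et al. (2019). List $k$ neighbours at random, or all of them if there are fewer. Given $v_i$, the number $n_U$ of unmatched neighbours has mean $\lambda(v_i)$ and is independent of the matched record. By Jensen's inequality, the conditional success probability is
$$p(v_i)\,E\min\Big(1,\frac k{1+n_U}\Big)\ge p(v_i)\,E\frac k{k+n_U}\ge\frac{k\,p(v_i)}{k+\lambda(v_i)}.$$

For the upper bound, condition on $v_i=v$. Let $c$ be the maximum of $p/(k+\lambda)$ over all choices of $\mathcal B(v)$, so that $\sigma(k)=E[kc]$. Every set satisfies $p-c\lambda\le kc$, with equality exactly for the maximizers. The set $\{v':L(v,v')>(N-1)c\}$ maximizes $p-c\lambda$, which proves the last statement of the theorem.

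Now take $\mathcal B(v)$ to be the set of values whose pairwise match probability with $v$ exceeds $c$. Then
$$E\Big[\sum_j(r_{ij}-c)_+\,\Big|\,v_i=v\Big]=p-c(p+\lambda)\le kc.\tag{19}$$
For any data-dependent list $\mathcal L$ of at most $k$ candidates,
$$\sum_{j\in\mathcal L}r_{ij}\le kc+\sum_j(r_{ij}-c)_+.$$
Hence $E\sum_{j\in\mathcal L}r_{ij}\le2\sigma(k)$.

Next, $r^2\le cr+(r-c)_+$ for $r\in[0,1]$, and $E[\sum_jr_{ij}\mid v_i]=1$. So (19) also gives $\theta\le E[c+kc]\le2\sigma(k)$.

The success probability of the list is $E\sum_{j\in\mathcal L}q_{ij}$. By the triangle inequality and Theorem 1,
$$\Big(E\sum_{j\in\mathcal L}q_{ij}\Big)^{1/2}\le\sqrt{2\sigma(k)}+\sqrt{C_0\theta}\le\big(1+\sqrt{C_0}\big)\sqrt{2\sigma(k)}.$$
Q.E.D.
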